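\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}

\title{A Short Proof of the Minimax $L_2$-Separation Rate\\ in Testing Sobolev-type Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function $f$ in the $l_2$-Sobolev ball $B_t(R)$ is observed in Gaussian white noise of level $1/\sqrt n$. For $s>t$, Gutzeit proved that the hypotheses
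\[
H_0:\ f\in B_s(R)\quad\text{vs.}\quad H_1:\ f\in B_t(R),\ \inf_{h\in B_s(R)}\|f-h\|_{L_2}>\rho
\]
have minimax separation rate $n^{-t/(2t+1/2)}$. We give a self-contained proof of the upper bound in less than a page, and its constant $1346$ drops to $10$. We estimate the unsquared norms of the wavelet levels of $f$ and reject when the estimated vector is far from an ellipsoid. The analysis needs one moment bound, Markov's inequality and the triangle inequality. It applies unchanged when the null hypothesis is any Besov ball of type $B^s_{2,q}$, $0<q\le\infty$. We also include short proofs of the guarantee for Gutzeit's original test and of the matching lower bound.

\medskip\noindent
\textbf{MSC:} 62G10.\\
\textbf{Keywords:} minimax testing, composite null hypothesis, Gaussian white noise, Sobolev ball, norm estimation.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}
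Let $n\ge1$ be an integer and let $B$ be a standard Brownian motion. We work in the white noise model
\begin{equation}\label{eq:model}
\mathrm dY(x)=f(x)\,\mathrm dx+\frac1{\sqrt n}\,\mathrm dB(x),\qquad x\in[0,1],
\end{equation}
where $Y$ is observed and $f\in L_2=L_2([0,1])$ is unknown. Probability and expectation under $f$ are denoted by $\PR_f$ and $\EW_f$, or simply by $\PR$ and $\EW$.

\paragraph{Testing problem}~\\
Fix $s>t>0$ and $R>0$, and let $B_s(R)\subseteq B_t(R)$ be the Sobolev balls defined in Section~\ref{sec:setting}. For $\rho>0$ we test
\[
H_0:\ f\in B_s(R)\quad\text{vs.}\quad
H_1:\ f\in\widetilde B_{s,t}(R,\rho):=\Big\{g\in B_t(R)\,;\ \inf_{h\in B_s(R)}\|g-h\|_{L_2}>\rho\Big\}.
\]
The total error of a test $\varphi$ is
\[
\Err(\varphi,\rho):=\sup_{f\in B_s(R)}\PR_f(\varphi=1)+\sup_{f\in\widetilde B_{s,t}(R,\rho)}\PR_f(\varphi=0),
\]
where a supremum over the empty set is $0$. For $\eta\in(0,1)$, the minimax separation distance $\rho^*(\eta)$ is the infimum of those $\rho$ for which some test has $\Err(\varphi,\rho)\le\eta$. Throughout, we abbreviate
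\[
\eps:=n^{-\frac{t}{2t+1/2}}.
\]

\paragraph{Related questions and literature}~\\
For the simple null hypothesis $f=0$, the separation rate is $\eps$ by the work of Ingster \cite{Ing93,IS03}. When the null hypothesis is a smoothness ball, the infimum test of Bull and Nickl \cite{BN13} leads to the rate $\max(\eps,n^{-s/(2s+1)})$, which is slower if $s<2t$. Carpentier \cite{Car15} showed that $\eps$ is the correct rate for the balls $B_{s,\infty}(R)$, which constrain each wavelet level separately. In $B_s(R)$ a single constraint couples all levels. This case was settled by Gutzeit \cite[Theorem 3.1]{Gut19}, who proved
\begin{equation}\label{eq:gutzeit}
\rho^*(\eta)\le\Big(\frac{1346}{\sqrt\eta}+\frac{R}{1-2^{-t}}\Big)\eps
\end{equation}
and also gave a lower bound of order $\eps$. We know of no other proof that the rate $\eps$ is attained in this problem for all $s>t$. The purpose of this paper is to give a much shorter one.

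Its ingredients are known. The levelwise statistics $U_j$ and the cut-off $J$ below are those of \cite{Car15,Gut19}, and Carpentier's test can be read as comparing an estimate of each level norm with its own threshold. Collier, Comminges and Tsybakov \cite[Theorem 8]{CCT17} showed that the Euclidean norm of a $d$-dimensional Gaussian mean can be estimated with squared risk of order $\sqrt d/n$, however large the mean is. Lemma~\ref{lem:norm} is a version of this fact, which we prove directly. Rejecting when an estimated distance to the null set is large is also standard; see \cite[Section 6.2]{GN16}, \cite[Theorem 3.3]{BCG18} and \cite[Lemma 2]{KMWB25}. Our contribution is the observation that this principle, applied to the \emph{vector of level norms} of $f$, solves the whole problem.

\section{Setting}\label{sec:setting}
We keep the notation of \cite{Gut19} where possible.

\paragraph{Wavelet levels and Sobolev balls}~\\
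Let $\{\psi_{j,k}\,;\ j\ge2,\ 1\le k\le2^j\}$ be an orthonormal basis of $L_2$. In \cite{Gut19} it is a wavelet basis, but only orthonormality matters here. Let $P_j$ be the orthogonal projection onto level $j$, the span of $\psi_{j,1},\dots,\psi_{j,2^j}$. For $r>0$, put
\begin{align*}
B_r(R)&:=\Big\{g\in L_2\,;\ \sum_{j\ge2}4^{jr}\|P_jg\|_{L_2}^2\le R^2\Big\},\\
B_{r,\infty}(R)&:=\Big\{g\in L_2\,;\ \sup_{j\ge2}4^{jr}\|P_jg\|_{L_2}^2\le R^2\Big\}.
\end{align*}
The \emph{level norms} of the signal are $\theta_j:=\|P_jf\|_{L_2}$.

\paragraph{Observed coefficients}~\\
The variables $\widehat a_{j,k}:=\int_0^1\psi_{j,k}\,\mathrm dY$ are independent and Gaussian, with means $a_{j,k}:=\langle f,\psi_{j,k}\rangle$ and variance $1/n$. Thus $\widehat a_{j,k}^2$ has mean $a_{j,k}^2+1/n$ and variance $4a_{j,k}^2/n+2/n^2$. Summing over $k$, we see that the independent statistics
\[
U_j:=\sum_{k=1}^{2^j}\widehat a_{j,k}^2-\frac{2^j}{n}
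\]
satisfy
\begin{equation}\label{eq:moments}
\EW U_j=\theta_j^2,\qquad \EW(U_j-\theta_j^2)^2=\frac{4\theta_j^2}{n}+\frac{2^{j+1}}{n^2}.
\end{equation}

\section{Main results}\label{sec:main}
\subsection{Upper Bound}
\paragraph{The test}~\\
Let $J\ge0$ be the integer with $2^J\le n^{1/(2t+1/2)}<2^{J+1}$, so that
\begin{equation}\label{eq:J}
\frac{2^{J/2}}{n}\le\eps^2\qquad\text{and}\qquad 2^{-(J+1)t}<\eps\le2^{-Jt}.
\end{equation}
Put $\cJ:=\{2,\dots,J\}$, and write $|\cdot|$ and $\dist$ for the Euclidean norm and distance in $\mathbb R^{\cJ}$. If $J<2$, then $\cJ$ is empty and $\mathbb R^{\cJ}=\{0\}$; the upper bounds and their proofs include this case. We estimate $\theta:=(\theta_j)_{j\in\cJ}$ by
\[
\hth:=(\hth_j)_{j\in\cJ},\qquad \hth_j:=\sqrt{|U_j|},
\]
and compare the estimate with an ellipsoid:
\begin{equation}\label{eq:test}
\cE:=\Big\{b\in\mathbb R^{\cJ}\,;\ \sum_{j\in\cJ}4^{js}b_j^2\le R^2\Big\},\qquad
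\varphi:=\mathbf 1\Big\{\dist(\hth,\cE)>\frac{5\eps}{\sqrt\eta}\Big\}.
\end{equation}

\begin{thm}\label{thm:UB}
Let $s>t>0$, $R>0$, $n\ge1$ and $\eta\in(0,1)$. The test \eqref{eq:test} satisfies $\Err(\varphi,\rho)\le\eta$ for every $\rho\ge(10/\sqrt\eta+R)\,\eps$. In particular,
\[
\rho^*(\eta)\le\Big(\frac{10}{\sqrt\eta}+R\Big)\,n^{-\frac{t}{2t+1/2}}.
\]
\end{thm}

This implies \eqref{eq:gutzeit} for all values of the parameters. The complete proof is Section~\ref{sec:proofUB}.

\subsection{Remark on the relation to Gutzeit's proof}\label{sec:relation}
\paragraph{Why the proof becomes shorter}~\\
The test in \cite{Gut19} is built on the sums $\sum_{j\le l}4^{js}U_j$, in which the Sobolev weights multiply the noise. High levels can then mask a violation at a low level, and the variance depends on $f$. The proof therefore runs one test for each $l$, locates a transition level, bounds the Sobolev norm up to that level from below by a case analysis, and estimates the variance \cite[Lemmas 5.1--5.4]{Gut19}.

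In \eqref{eq:test} the weights occur only in the deterministic set $\cE$, and the distance to any nonempty set is $1$-Lipschitz. Moreover, taking square roots yields a risk bound that does not depend on $f$. None of the four steps above is needed. This also explains why the rate does not depend on $s$: the probabilistic part of the proof never involves the null hypothesis.

\paragraph{The original test}~\\
Theorem 3.1 of \cite{Gut19} also asserts that \eqref{eq:gutzeit} is achieved by the particular test constructed there, which we call $\varphi_{\mathrm G}$. We recover this assertion too, although the separation rate does not require it. For $l\in\cJ$, let
\begin{gather*}
\alpha_l:=\eta\,\frac{1-2^{-1/5}}{4}\,2^{(l-J)/5},\qquad
\beta_l:=\eta\,\frac{1-2^{-1/2}}{2}\,2^{-l/2},\\
\gamma_l:=2\sqrt{\frac{l-1}{\alpha_ln}},\qquad
\lambda_l:=\frac{2^{1+l/2}}{n\sqrt{\alpha_l}},\qquad
d_l:=\frac{(4/\beta_l)^{1/2}+(2^{l+1}/\beta_l)^{1/4}}{\sqrt n}.
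\end{gather*}
In our notation, $\varphi_{\mathrm G}=0$ if and only if, for all $l\in\cJ$,
\begin{equation}\label{eq:orig}
\sum_{j=2}^l4^{js}U_j\le R^2+\gamma_l\max_{2\le j\le l}4^{js}\hth_j+4^{ls}(\gamma_ld_l+\lambda_l).
\end{equation}

\begin{prop}\label{prop:orig}
Under the assumptions of Theorem~\ref{thm:UB}, $\Err(\varphi_{\mathrm G},\rho)\le\eta$ for every $\rho\ge(90/\sqrt\eta+R)\,\eps$.
\end{prop}

\subsection{Lower Bound}
The lower bound follows from Ingster's random sign argument \cite{Ing93}, as in \cite{Car15,Gut19}. We include it for completeness and claim no novelty for it.

\begin{thm}\label{thm:LB}
Let $\eta\in(0,1)$ and $L:=\ln(1+4(1-\eta)^2)$. Suppose that
\[
0<c\le\min\Big\{\frac R2,\frac{L^{1/4}}{2^{t+1}}\Big\}
\qquad\text{and}\qquad
n\ge\max\bigg\{2^{4t+1},\Big(\frac{2^{s-t}R}{c}\Big)^{\frac{2t+1/2}{s-t}}\bigg\}.
\]
If $\rho\le c\,\eps$, then every test $\varphi$ has $\Err(\varphi,\rho)>\eta$. In particular, $\rho^*(\eta)\ge c\,n^{-t/(2t+1/2)}$.
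\end{thm}

Theorems~\ref{thm:UB} and~\ref{thm:LB} together show that $\rho^*(\eta)$ is of exact order $n^{-t/(2t+1/2)}$.

Since $L<\ln5$, the constant $C_\eta=\min\{R/2,\,L^{1/2}/2^{t+5}\}$ of \cite[Theorem 3.2]{Gut19} is an admissible value of $c$, and the second condition on $n$ is the one given there. The first condition says that $J\ge2$. It is implicit in \cite{Gut19} and cannot be dropped. Indeed, take $t=7/4$, $s=23/4$ and $R$ so small that $C_\eta=R/2$. Then $n=32$ meets the second condition with $c=C_\eta$, but $\|f\|_{L_2}\le2^{-7/2}R<2^{-51/16}R=C_\eta\eps$ on $B_t(R)$, so the alternative is empty for $\rho=C_\eta\eps$.

\section{Alternative settings}\label{sec:alt}
The proof of Theorem~\ref{thm:UB} uses the hypotheses only through Lemma~\ref{lem:geom}, and the noise only through an upper bound on the mean squared error in \eqref{eq:moments}. This gives two extensions.

\paragraph{Other smoothness classes}~\\
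Let $\mathcal H\subseteq L_2$ be nonempty. Suppose that $h\in\mathcal H$ whenever some $g\in\mathcal H$ satisfies $\|P_jh\|_{L_2}\le\|P_jg\|_{L_2}$ for all $j$. Replace $B_s(R)$ by $\mathcal H$ and $\cE$ by $\{(\|P_jg\|_{L_2})_{j\in\cJ}\,;\ g\in\mathcal H\}$. The function $h$ constructed in Lemma~\ref{lem:geom} then lies in $\mathcal H$, so Theorem~\ref{thm:UB} holds with the same constants. This covers all Besov balls
\[
\mathcal H=\Big\{g\in L_2\,;\ \big\|(2^{js}\|P_jg\|_{L_2})_{j\ge2}\big\|_{l_q}\le R'\Big\},\qquad 0<q\le\infty,\quad R'>0.
\]
If the alternative is taken in $B_{t,\infty}(R)$ instead of $B_t(R)$, the tail sum in Lemma~\ref{lem:geom} is at most $R^2\eps^2/(1-4^{-t})$. The theorem then holds with the summand $R$ replaced by $R/\sqrt{1-4^{-t}}$. For $q=\infty$ this recovers the rate of \cite[Theorem 3.1]{Car15}.

\paragraph{Heteroscedastic noise}~\\
Suppose that the noise in \eqref{eq:model} is multiplied by an unknown function $\sigma$ with $|\sigma|\le1$, and that two independent copies of $Y$ are observed. Following \cite[Section 3.3]{Car15}, take $U_j:=\sum_k\widehat a^{(1)}_{j,k}\widehat a^{(2)}_{j,k}$. In each copy, the coefficients at level $j$ have mean $a=(a_{j,k})_k$ and a covariance matrix $\Sigma$ of operator norm at most $1/n$. Hence
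\[
\EW(U_j-\theta_j^2)^2=2a^{\top}\Sigma a+\operatorname{tr}(\Sigma^2)\le\frac{2\theta_j^2}{n}+\frac{2^j}{n^2},
\]
and Theorem~\ref{thm:UB} holds unchanged.

\section{Proof of Theorem \ref{thm:UB}}\label{sec:proofUB}
\subsection{Reduction to the level norms}
\begin{lemma}\label{lem:geom}
If $f\in B_s(R)$, then $\theta\in\cE$. If $f\in\widetilde B_{s,t}(R,\rho)$, then $\dist(\theta,\cE)>\rho-R\eps$.
\end{lemma}
\begin{proof}
The first claim holds by definition. For the second, write $P_jf=\theta_je_j$ with a unit vector $e_j$ in level $j$. For any $b\in\cE$, the function $h:=\sum_{j\in\cJ}b_je_j$ lies in $B_s(R)$. Since $f\in B_t(R)$, \eqref{eq:J} gives
\[
\rho^2<\|f-h\|_{L_2}^2=|\theta-b|^2+\sum_{j>J}\theta_j^2\le|\theta-b|^2+4^{-(J+1)t}R^2\le\big(|\theta-b|+R\eps\big)^2.
\]
Take the infimum over $b$. The first inequality stays strict by the definition of $\widetilde B_{s,t}(R,\rho)$.
\end{proof}

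\subsection{Estimation of the level norms}
\begin{lemma}\label{lem:norm}
For every $f\in L_2$ and $j\ge2$, we have $\EW(\hth_j-\theta_j)^2\le3\cdot2^{j/2}/n$.
\end{lemma}
\begin{proof}
Put $Z:=(\hth_j-\theta_j)^2$ and $u:=2^{j/2}/n\ge2/n$. Since $(U_j-\theta_j^2)^2\ge(|U_j|-\theta_j^2)^2=Z\,(\hth_j+\theta_j)^2$, we have
\begin{equation}\label{eq:key}
\max\{\theta_j^2Z,\ Z^2\}\le(U_j-\theta_j^2)^2.
\end{equation}
By \eqref{eq:moments}, the right-hand side has expectation at most $2u(\theta_j^2+u)$. If $\theta_j^2\ge2u$, then $\EW Z\le2u(1+u/\theta_j^2)\le3u$. Otherwise $\EW Z\le(\EW Z^2)^{1/2}\le\sqrt6\,u$.
\end{proof}

\subsection{Conclusion}
Summing Lemma~\ref{lem:norm} over $j\in\cJ$ and using \eqref{eq:J}, we obtain
\begin{equation}\label{eq:risk}
\EW|\hth-\theta|^2\le\frac{3}{1-2^{-1/2}}\cdot\frac{2^{J/2}}{n}\le11\eps^2.
\end{equation}
Let $\tau:=5\eps/\sqrt\eta$. By Markov's inequality, the event $|\hth-\theta|\le\tau$ fails with probability at most $11\eta/25<\eta/2$. On this event the test decides correctly, by Lemma~\ref{lem:geom}:
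\begin{align*}
\text{under }H_0,\qquad&\dist(\hth,\cE)\le|\hth-\theta|\le\tau;\\
\text{under }H_1,\qquad&\dist(\hth,\cE)\ge\dist(\theta,\cE)-\tau>\rho-R\eps-\tau\ge\tau.
\end{align*}
Hence $\Err(\varphi,\rho)\le\eta$.\qed

\section{Proof of Proposition \ref{prop:orig}}\label{sec:prooforig}
\subsection{Type-I error}
As in \cite{Gut19}, we apply Chebyshev's inequality twice. Let $f\in B_s(R)$, fix $l\in\cJ$, and let $i\in\{2,\dots,l\}$ maximise $4^{is}\theta_i$. By \eqref{eq:moments} and independence, the left-hand side of \eqref{eq:orig} has mean at most $R^2$ and variance at most
\[
\frac{4(l-1)}{n}(4^{is}\theta_i)^2+16^{ls}\,\frac{2^{l+2}}{n^2}\le\alpha_l\big(\gamma_l4^{is}\theta_i+4^{ls}\lambda_l\big)^2.
\]
So it exceeds $R^2+\gamma_l4^{is}\theta_i+4^{ls}\lambda_l$ with probability at most $\alpha_l$.

Next, the event $\theta_i>\hth_i+d_l$ is empty unless $\theta_i>d_l$, and by \eqref{eq:key} it implies $|U_i-\theta_i^2|>\theta_id_l$. Its probability is therefore at most
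\[
\frac{4}{nd_l^2}+\frac{2^{l+1}}{n^2d_l^4}=\beta_l\big(p^2+(1-p)^4\big)\le\beta_l,
\qquad\text{where } p:=\frac{(4/\beta_l)^{1/2}}{\sqrt n\,d_l}\in(0,1).
\]
Outside these two events, \eqref{eq:orig} holds. Hence $\PR_f(\varphi_{\mathrm G}=1)\le\sum_{l\in\cJ}(\alpha_l+\beta_l)\le\eta/2$.

\subsection{Type-II error}
Put $N_j:=\max\{-U_j,0\}$, so that $\hth_j^2=U_j+2N_j$. For $l\in\cJ$, let
\[
V_l:=2\sum_{j=2}^lN_j,\qquad \kappa_l:=\gamma_ld_l+\lambda_l+V_l,\qquad \delta_l:=\gamma_l+\sqrt{\kappa_l}.
\]

\paragraph{Acceptance implies a small distance}~\\
We claim that $\varphi_{\mathrm G}=0$ implies $\dist(\hth,\cE)\le|\delta|$. If $\hth_l\le\delta_l$ for all $l$, this follows from $0\in\cE$. Otherwise let $l\in\cJ$ be the largest index with $\hth_l>\delta_l$, and let $i\in\{2,\dots,l\}$ maximise $4^{is}\hth_i$. Then $\hth_i\ge\hth_l>\delta_l$ and $4^{ls}\sqrt{\kappa_l}\le4^{ls}\hth_l\le4^{is}\hth_i$, so \eqref{eq:orig} gives
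\[
\sum_{j=2}^l4^{js}\hth_j^2\le R^2+\gamma_l4^{is}\hth_i+4^{ls}\kappa_l\le R^2+\delta_l4^{is}\hth_i.
\]
Lowering $\hth_i$ by $\delta_l$ decreases the left-hand side by $4^{is}\delta_l(2\hth_i-\delta_l)\ge\delta_l4^{is}\hth_i$. If we also set the coordinates above $l$ to zero, we obtain a point of $\cE$ whose squared distance from $\hth$ is $\delta_l^2+\sum_{l<j\le J}\hth_j^2\le|\delta|^2$. This proves the claim.

\paragraph{Constants}~\\
We have $\alpha_l\ge\eta\,2^{(l-J)/5}/32$, $\beta_l\ge\eta\,2^{-l/2}/8$ and $l-1\le2^{1+l/4}$. With $q_l:=2^{l/2+(J-l)/5}/(\eta n)$, these give
\[
\gamma_l\le\frac{16\cdot2^{l/8+(J-l)/10}}{\sqrt{\eta n}}\le16\sqrt{q_l},\qquad
d_l\le\frac{8\cdot2^{3l/8}}{\sqrt{\eta n}},\qquad
\gamma_ld_l+\lambda_l\le(128+12)\,q_l.
\]
Thus $\delta_l\le28\sqrt{q_l}+\sqrt{V_l}$. By \eqref{eq:J}, $\sum_lq_l\le(1-2^{-3/10})^{-1}\eps^2/\eta\le6\eps^2/\eta$. Hence $\varphi_{\mathrm G}=0$ implies
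\[
\dist(\theta,\cE)\le|\delta|+|\hth-\theta|\le\frac{70\eps}{\sqrt\eta}+X,
\qquad\text{where } X:=\Big(\sum_{l\in\cJ}V_l\Big)^{1/2}+|\hth-\theta|.
\]
Inequality \eqref{eq:key} also holds with $Z=N_j$, because $|U_j-\theta_j^2|=N_j+\theta_j^2$ when $N_j>0$. The proof of Lemma~\ref{lem:norm} therefore gives $\EW N_j\le3\cdot2^{j/2}/n$, so that $\EW\sum_lV_l\le6(1-2^{-1/2})^{-2}\eps^2\le70\eps^2$. Together with \eqref{eq:risk}, this yields $\EW X^2\le2(70+11)\eps^2=162\eps^2$.

Under $H_1$, Lemma~\ref{lem:geom} gives $\dist(\theta,\cE)>90\eps/\sqrt\eta$. Consequently
\[
\PR_f(\varphi_{\mathrm G}=0)\le\PR_f\Big(X>\frac{20\eps}{\sqrt\eta}\Big)\le\frac{162}{400}\,\eta<\frac\eta2,
\]
which completes the proof.\qed

\section{Proof of Theorem \ref{thm:LB}}\label{sec:proofLB}
\paragraph{Priors}~\\
The conditions on $n$ give $J\ge2$ and $2^J>\frac12n^{1/(2t+1/2)}\ge(R/c)^{1/(s-t)}$, that is, $R2^{-Js}<c\,2^{-Jt}$. Under $H_0$ we take $f=0$. Under $H_1$ we draw $\xi$ uniformly from $\{-1,1\}^{2^J}$ and take
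\[
f_\xi:=v\sum_{k=1}^{2^J}\xi_k\psi_{J,k},\qquad v:=2c\,2^{-J(t+1/2)}.
\]
Since $\|f_\xi\|_{L_2}=2c\,2^{-Jt}$ and $2c\le R$, we have $f_\xi\in B_t(R)$. Every $h\in B_s(R)$ satisfies $\|P_Jh\|_{L_2}\le R2^{-Js}$, so
\[
\inf_{h\in B_s(R)}\|f_\xi-h\|_{L_2}\ge2c\,2^{-Jt}-R2^{-Js}>c\,2^{-Jt}\ge c\,\eps\ge\rho.
\]
Thus every $f_\xi$ belongs to $\widetilde B_{s,t}(R,\rho)$.

\paragraph{Statistical distance}~\\
The average of the measures $\PR_{f_\xi}$ has density $\Lambda=\prod_ke^{-nv^2/2}\cosh(nv\,\widehat a_{J,k})$ with respect to $\PR_0$. Using $\cosh x\le e^{x^2/2}$ and $n^2<2^{(J+1)(4t+1)}$, we obtain
\[
\EW_0\Lambda^2=\big(\cosh(nv^2)\big)^{2^J}\le\exp\big(8c^4n^22^{-J(4t+1)}\big)<\exp\big((2^{t+1}c)^4\big)\le1+4(1-\eta)^2.
\]

\paragraph{Conclusion}~\\
For every test $\varphi$,
\[
\Err(\varphi,\rho)\ge\EW_0\big[\varphi+\Lambda(1-\varphi)\big]\ge1-\tfrac12\EW_0|\Lambda-1|\ge1-\tfrac12\big(\EW_0\Lambda^2-1\big)^{1/2}>\eta,
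\]
as claimed.\qed

\end{document}
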